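\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}

\title{Subsampling for Big Data Linear Models with Measurement Errors beyond the Root-$r$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal subsampling for linear models with measurement errors is known to give a squared error of order $1/r$ from a subsample of size $r$. That result uses all $n$ responses to choose the subsample and needs the covariance matrix of the measurement error. We give an algorithm that reads only $r$ responses and knows neither the law nor the covariance of the error. If the error has an exponential moment and the mismeasured covariates have sufficiently long tails, its risk equals that of the best subsample chosen from the unobserved true covariates, with the noise variance $\sigma^2$ replaced by $\sigma^2+\beta^\top\Sigma_{uu}\beta$. For $t_\nu$ covariates the squared error is of order $r^{-1}(r/n)^{2/\nu}$. The rate and the constant are minimax among all procedures that read $r$ responses. For normal errors with known covariance, the order $1/r$ can be improved exactly when no linear combination of the covariates is bounded, and the optimal order for normal covariates is $1/\{r\log(n/r)\}$.
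\end{abstract}

\section{Introduction}

In a large data set the covariates are often cheap and imprecise, while the responses are costly to obtain or to process. A good subsample favors rows with extreme covariates. However, an observed covariate may be extreme because of its measurement error, so this preference creates a bias. Inverse probability weighting removes the bias, but it also removes most of the gain. It is therefore natural to ask how much of the gain can be kept.

For linear models with exact covariates, \citet{Ma2015} studied leverage sampling. \citet{WYS2019} introduced information-based optimal subdata selection (IBOSS), whose variance decreases with the full sample size $n$ even when the subsample size $r$ is fixed. \citet{Kong2026} studied selection from the covariates under model misspecification.

Optimal subsampling probabilities were derived by \citet{WZM2018} and \citet{Ai2021}. \citet{Zhang2021} gave probabilities that do not involve the responses. Their efficiency has been improved by unweighted estimation \citep{WWX2022}, stratification \citep{WWH2026} and better use of the pilot \citep{WangXi2026}, all at the rate $r^{-1/2}$. \citet{SuWang2024} obtained the rate $r^{-1}+n^{-1/2}$ with a Newton step that uses every response.

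For measurement error models, \citet{Ju2024} combined subsampling with the corrected likelihood of \citet{Nakamura1990}. Their main result (Theorems 2, 3 and 5 there) is asymptotic normality at the rate $r^{-1/2}$, together with the probabilities that minimize the variance of the weighted estimator. This is the closest earlier work. The probabilities depend on all $n$ responses, and the error covariance must be known or estimated from replicates. Once all responses are read, the full-data estimator is available in closed form. We therefore take the number of responses read as the budget.

This paper improves the result of \citet{Ju2024} in three respects. First, the rate is faster than $r^{-1/2}$, by a power of $n/r$ for covariates with polynomial tails. Second, the main algorithm uses only $r$ responses and no information about the measurement error. Third, optimality holds over all sequential selection rules and all estimators with that budget. In exchange we need tail conditions that \citet{Ju2024} do not impose, so the two sets of assumptions are not nested. We prove that without such conditions no procedure with this budget can improve on $r^{-1/2}$.

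Our method selects rows from randomly perturbed covariates and then subtracts a function of the perturbation from each response. Selection from perturbed data is due to \citet{Tian2018}, who also exploited noise with exponential tails. The exact decomposition for normal errors in Section 4 is that of \citet{Rasines2023} and \citet{Leiner2025}. Corrections built from derivatives and error moments appear in \citet{Chesher1991} and \citet{EZ2023}. Identification of the slope without the error variance goes back to \citet{Reiersol1950}; see \citet{Nghiem2020} for a full-data estimator based on characteristic functions. What we add is a correction that is accurate uniformly over selection rules and can be learned from $o(r)$ responses, together with the resulting minimax theory.

Section 2 describes the model and the benchmark. Section 3 gives the main algorithm, its asymptotic properties and the lower bounds. Section 4 treats normal measurement errors. Section 5 works out examples, and Section 6 concludes. All proofs are in Appendix A.

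\section{Linear Model with Measurement Errors}

This section fixes the model and the risk that we aim to attain.

\subsection{Model}

Suppose that the first $d\ge1$ of the $p$ covariates may be mismeasured, and let $J=(I_d,0)\in\mathbb R^{d\times p}$. The model is
\begin{equation}\label{model}
y_i=X_i^\top\beta+\epsilon_i,\qquad W_i=X_i+J^\top U_i,\qquad i=1,\ldots,n.
\end{equation}
The rows are i.i.d., and $X_i$, $U_i$, $\epsilon_i$ are mutually independent. The errors have mean zero, $\mathrm{Var}(\epsilon_i)=\sigma^2\in(0,\infty)$ and $\mathrm{Cov}(U_i)=\Sigma_{uu}$. Put
\[
\delta_i=y_i-W_i^\top\beta=\epsilon_i-U_i^\top J\beta,\qquad
\sigma_\delta^2=\sigma^2+(J\beta)^\top\Sigma_{uu}J\beta .
\]
A \emph{procedure with budget $r$} sees $W_1,\ldots,W_n$, requests at most $r$ responses and returns an estimate. Each request may depend on the earlier responses and on independent randomization. Throughout, $p$ is fixed, $r\to\infty$ and $r/n\to0$.

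The next example shows why the usual correction cannot simply be applied to the extreme rows.

\begin{example}\label{ex1}
Let $p=d=1$ and $U\sim N(0,\sigma_u^2)$, and let $f$ be the density of $W$. Keep the rows with $|W|>t$, where $P(|W|>t)=r/n$. By normal integration by parts, the root $b$ of the corrected equation $E[\{W(y-Wb)+\sigma_u^2b\}1(|W|>t)]=0$ satisfies
\[
b-\beta=-\frac{\beta\sigma_u^2\,t\{f(t)+f(-t)\}}{E\{(W^2-\sigma_u^2)1(|W|>t)\}} .
\]
For centered normal $X$ this tends to $-\beta\sigma_u^2/\mathrm{Var}(W)$. For $X\sim t_\nu$ with $\nu>2$ and $\beta\neq0$ it is of order $t^{-2}$. It then exceeds the standard error, of order $1/(t\sqrt r)$, as soon as $r\gg n^{2/(\nu+2)}$.
\end{example}

\subsection{A benchmark for parameter estimation}

For an array $x=(x_1,\ldots,x_n)$ of vectors and a fixed nonzero matrix $L$ with $p$ columns, define
\[
M_x(S)=\sum_{i\in S}x_ix_i^\top,\qquad
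\Phi_L(x,k)=\min_{|S|\le k}\tr\{LM_x(S)^{-1}L^\top\}.
\]
The trace is taken to be infinite when $M_x(S)$ is singular. Let
\[
A_n=\Phi_L(X,r),\qquad B_n=\Phi_J(X,r).
\]
If the $X_i$ were observed, $\sigma^2A_n$ would be the least squares risk for $L\beta$ on the best subsample. The choice $L=I_p$ is A-optimality, and a general $L$ is L-optimality. The size of the benchmark is governed by the tails of $X$.

\begin{assumption}\label{a1}
$E\|X\|^2<\infty$ and $E(XX^\top)$ is positive definite.
\end{assumption}

\begin{lemma}\label{tail}
Under Assumption \ref{a1}, suppose that $t_n>0$ and $P(|\theta^\top X|\ge t_n)\ge r/n$ for every $\theta$ with $\|J\theta\|=1$. Then $B_n=O_P\{1/(rt_n^2)\}$.
\end{lemma}

\section{Optimal Subsampling Based on Perturbed Covariates}

We first give an estimator that is valid for a wide class of selection rules. We then optimize the rule and prove that the result cannot be improved.

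\subsection{General subsampling algorithm}

Fix a sequence $\ell=\ell_n\to\infty$ with $\ell\le\log r$, for example $\ell=\log\log r$. Set
\[
r_0=\lceil r/\ell\rceil,\qquad K=\lceil\log r\rceil,\qquad s=\ell K,\qquad h=\ell^{-1/4}.
\]
The pilot subsample is $R=\{1,\ldots,r_0\}$. The perturbations have the density
\[
\phi(z)=\prod_{j=1}^d\frac{1}{\pi s\cosh(z_j/s)},\qquad z\in\mathbb R^d .
\]
Let $\mathcal Q$ be the space of real polynomials $Q(\theta)=\sum_{1\le|\alpha|\le K}q_\alpha\theta^\alpha$ in $d$ variables, in multi-index notation. For $Q\in\mathcal Q$ define
\[
\psi_Q(z)=\sum_{1\le|\alpha|\le K}q_\alpha\frac{(-\partial)^\alpha\phi(z)}{\phi(z)},
\]
which is a polynomial in $\tanh(z_1/s),\ldots,\tanh(z_d/s)$. For $b\in\mathbb R^p$, put
\begin{equation}\label{fit}
\hat c_b(\omega)=\frac{\sum_{j\in R}(y_j-W_j^\top b)e^{\ii\omega^\top JW_j}}{\sum_{j\in R}e^{\ii\omega^\top JW_j}},\qquad
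Q_b\in\arg\min_{Q\in\mathcal Q}\ \sup_{\omega\in[-h,h]^d}|Q(\ii\omega)-\hat c_b(\omega)| .
\end{equation}
This is a convex problem, and any measurable minimizer may be used. Every estimator in this paper is set to zero when one of its steps is undefined.

\begin{algorithm}[h!]
\caption{General subsampling algorithm based on perturbed covariates}\label{alg1}
\begin{itemize}
\item \textbf{1. Perturb:} Draw $Z_1,\ldots,Z_n$ independently from $\phi$ and put $T_i=W_i+J^\top Z_i$.
\item \textbf{2. Subsample:} Choose a set $S\supset R$ with $|S|\le r$ by any rule, possibly randomized, that uses only $T_1,\ldots,T_n$. Read $y_i$ for $i\in S$.
\item \textbf{3. Estimate:} Start from $\beta^{(0)}=0$ and iterate $\beta^{(k+1)}=F(\beta^{(k)})$, where
\[
F(b)=\Big(\sum_{i\in S}T_iW_i^\top\Big)^{-1}\sum_{i\in S}T_i\{y_i-\psi_{Q_b}(Z_i)\}.
\]
Return $\tilde\beta=\beta^{(K+1)}$.
\end{itemize}
\end{algorithm}

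Selection on $T_i$ changes the mean of $\delta_i$. It changes the mean of a suitable $\psi_Q(Z_i)$ by almost the same amount, so the difference stays centered. The pilot is used to find this $Q$.

\subsection{Asymptotic properties}

\begin{assumption}\label{a2}
$E\exp(c\|U\|)<\infty$ for some $c>0$.
\end{assumption}

Assumption \ref{a2} covers normal, Laplace and bounded errors. Neither symmetry nor a density is required, and the algorithm does not use $c$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and write $M=M_T(S)$. Suppose that
\begin{equation}\label{wide}
rs^2\log^2(n/r)\,\tr(JM^{-1}J^\top)\xrightarrow{P}0 .
\end{equation}
Let $\cG$ be generated by $(X_i,T_i)_{i\le n}$ and the randomization in Step 2. Then
\[
M^{1/2}(\tilde\beta-\beta)=\xi_n+o_P(1),\qquad E(\xi_n\mid\cG)=0,\qquad
\mathrm{Cov}(\xi_n\mid\cG)\xrightarrow{P}\sigma_\delta^2I_p .
\]
If also $\max_{i\in S}T_i^\top M^{-1}T_i\xrightarrow{P}0$, then
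\[
\hat\sigma^{-1}M^{1/2}(\tilde\beta-\beta)\xrightarrow{d}N_p(0,I_p),\qquad
\hat\sigma^2=r_0^{-1}\sum_{j\in R}(y_j-W_j^\top\tilde\beta)^2 .
\]
\end{theorem}

\begin{remark}
The covariance $\sigma_\delta^2M^{-1}$ has the form of an unweighted least squares covariance. No lower bound on the selection probabilities is needed, in contrast with Assumption 3 of \citet{Ju2024}. In particular, deterministic rules such as IBOSS may be applied to the $T_i$ whenever \eqref{wide} holds.
\end{remark}

\subsection{Optimal subsampling algorithm}

Theorem \ref{t1} reduces the choice of the subsample to an ordinary design problem for the $T_i$.

\begin{algorithm}[h!]
\caption{Optimal subsampling algorithm based on perturbed covariates}\label{alg2}
\begin{itemize}
\item \textbf{1.} Form the $T_i$ as in Algorithm \ref{alg1}. Let $S_0$ attain $\Phi_J(T,r_0)$, and let $S_1$ attain $\Phi_L(T,r-2r_0)$.
\item \textbf{2.} Complete Algorithm \ref{alg1} with $S=R\cup S_0\cup S_1$.
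\end{itemize}
\end{algorithm}

\begin{assumption}\label{a3}
$\ell^3(\log r)^2\log^2(n/r)\,rB_n\xrightarrow{P}0$.
\end{assumption}

Assumption \ref{a3} says that, with exact covariates, the best subsample would beat a uniform one by a power of a logarithm. It concerns only the coefficients of the mismeasured covariates, so an intercept is allowed. By Lemma \ref{tail} it holds when $t_n\gg\ell^{3/2}\log r\log(n/r)$. No regularity of the tails is assumed. The following is the main result.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg2} satisfies \eqref{wide}, and
\[
\tr(LM^{-1}L^\top)/A_n\xrightarrow{P}1 .
\]
Consequently $\|L(\tilde\beta-\beta)\|^2=O_P(A_n)$ and, for every $\Lambda>0$,
\begin{equation}\label{risk}
\limsup_{n\to\infty}E\min\big\{\|L(\tilde\beta-\beta)\|^2/A_n,\ \Lambda\big\}\le\sigma_\delta^2 .
\end{equation}
\end{theorem}

\begin{remark}
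For $L=J$ we have $A_n=B_n=o_P(1/r)$. It is enough to find $S_0$ and $S_1$ within a factor $1+o(1)$ of their optima, and convex optimization does this. Relax membership in a set of size $k$ to weights in $[0,1]$. There are weights with the same sum and the same information matrix of which at most $p(p+1)/2+1$ are fractional. Rounding these up and deleting rows as in Lemma \ref{delete} costs a factor $1+O(p^2/k)$.
\end{remark}

\subsection{Lower bounds}

Let $U\sim N_d(0,\Sigma_{uu})$ with $\Sigma_{uu}$ positive definite. Let $X=X^\circ+aJ^\top N$, where $a\ge0$ and $N\sim N_d(0,I_d)$ is independent of everything else. Put
\[
\Omega_a=a^2\Sigma_{uu}(a^2I_d+\Sigma_{uu})^{-1},\qquad
\sigma_a^2=\sigma^2+(J\beta)^\top\Omega_aJ\beta .
\]
For $b$ near $\beta$, let $P_b$ denote model \eqref{model} with coefficient $b$ and $\epsilon\sim N\{0,\sigma_a^2-(Jb)^\top\Omega_aJb\}$.

\begin{theorem}\label{t3}
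Let $X^\circ$ satisfy Assumption \ref{a1} and, if $a>0$, Assumption \ref{a3}. Then $X$ satisfies the same assumptions. For all sufficiently small $\eta>0$ and all $\Lambda>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{\|b-\beta\|\le\eta}
E_b\min\big\{\|L(\hat b-b)\|^2/A_n,\ \Lambda\big\}\ \ge\ \sigma_a^2-3\sigma_a^4/\Lambda .
\]
The infimum is over all procedures with budget $r$, including those that know the laws of $X$ and $U$.
\end{theorem}

\begin{remark}
The case $a=0$ shows that the order $A_n$ cannot be improved at any covariate law. Since $\sigma_a^2\to\sigma_\delta^2$ as $a\to\infty$, the constant in \eqref{risk} cannot be lowered over the class of Theorem \ref{t2}. The upper bound holds uniformly on the families $\{P_b\}$, so $\sigma_\delta^2$ is the minimax constant as $\Lambda\to\infty$ and $\eta\to0$.
\end{remark}

The next result shows that a tail condition is unavoidable.

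\begin{theorem}\label{t4}
In model \eqref{model}, let $\epsilon\sim N(0,\sigma^2)$. Suppose that $E\{(\theta^\top X)^2\mid W\}\le C$ almost surely for some unit vector $\theta$. For every procedure with budget $r$, one of the coefficients $b\in\{\beta,\beta+\theta/\sqrt r\}$ gives
\[
P\{\|\hat b-b\|\ge1/(2\sqrt r)\}\ge\tfrac14\exp\{-C/(2\sigma^2)\}.
\]
\end{theorem}

\begin{remark}\label{sharp}
Let $p=d=1$, and let $X$ and $U$ be Laplace with scales $1$ and $2$. Bayes' formula gives $E(X^2\mid W)\le E(X^2e^{|X|/2})/Ee^{-|X|/2}<\infty$, so the rate $r^{-1/2}$ cannot be improved. Yet Lemma \ref{tail} gives $\log^2(n/r)\,rB_n=O_P(1)$. Thus Assumption \ref{a3} is sharp up to the factor $\ell^3(\log r)^2$.
\end{remark}

\section{Subsampling with Normal Measurement Errors}

Assumption \ref{a3} excludes light-tailed covariates. These can be handled when $U\sim N_d(0,\Sigma_{uu})$ with $\Sigma_{uu}$ known, which we assume in this section. The law of $\epsilon$ remains arbitrary.

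\subsection{Subsampling algorithms}

Draw $Z_i\sim N_d(0,\Sigma_{uu})$ independently and, for $\tau>0$, put
\[
T_i=W_i+\tau J^\top Z_i,\qquad W_i'=W_i-\tau^{-1}J^\top Z_i .
\]
The normal vectors $U_i+\tau Z_i$ and $U_i-Z_i/\tau$ are uncorrelated. Hence
\begin{equation}\label{split}
(W_i'-X_i,\ y_i-W_i'^\top\beta)\ \text{ has mean zero and is independent of }(X_i,T_i).
\end{equation}
Choose $S$ from these $T_i$ as in Algorithm \ref{alg2}, and define
\[
\check\beta=\Big(\sum_{i\in S}T_iW_i'^\top\Big)^{-1}\sum_{i\in S}T_iy_i .
\]
For covariates with arbitrarily light tails we use instead a version of the grouping estimator of \citet{Wald1940}. Let $H_1,H_2,\ldots$ enumerate the open half-spaces of $\mathbb R^p$ with rational coefficients.

\begin{algorithm}[h!]
\caption{Grouped subsampling algorithm}\label{alg3}
\begin{itemize}
\item \textbf{1. Split:} Take $\tau=1$ and $k=\lfloor\min(r,n/r)^{1/6}\rfloor$. Form disjoint parts $0,1,\ldots,p$ of $\lfloor n/(p+1)\rfloor$ rows each.
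\item \textbf{2. Search:} On part $0$, for $j\le k$, compute the fraction $\hat\pi_j$ of rows with $T_i\in H_j$ and the mean $\hat\mu_j$ of $W_i'$ over those rows. Among the indices with $\hat\pi_j\ge1/k$, choose $j_1,\ldots,j_p$ to maximize the smallest singular value of $(\hat\mu_{j_1},\ldots,\hat\mu_{j_p})$.
\item \textbf{3. Subsample:} For $g=1,\ldots,p$, take the first $\lfloor r/p\rfloor$ rows of part $g$ with $T_i\in H_{j_g}$. Let $\overline W_g'$ and $\bar y_g$ be their means.
\item \textbf{4. Estimate:} Let $\bar\beta$ solve $\overline W_g'^\top\bar\beta=\bar y_g$ for $g=1,\ldots,p$.
\end{itemize}
\end{algorithm}

\subsection{Asymptotic properties}

\begin{theorem}\label{t5}
Let Assumption \ref{a1} hold, and let $U$ be normal with known covariance.
\begin{itemize}
\item[(i)] If $\ell^3\log(n/r)\,rB_n\xrightarrow{P}0$ and $\tau=\ell$, then $\check\beta$ satisfies \eqref{risk}.
\item[(ii)] If $X$ is centered normal, $L=I_p$ and $\tau=1$, then $\|\check\beta-\beta\|^2=O_P[1/\{r\log(n/r)\}]$. Moreover $1/A_n=O_P\{r\log(n/r)\}$.
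\item[(iii)] If $\theta^\top X$ is unbounded for every $\theta\ne0$, then $\|\bar\beta-\beta\|^2=o_P(1/r)$, uniformly over bounded sets of $\beta$.
\end{itemize}
\end{theorem}

\begin{remark}
The order in (ii) is optimal by Theorem \ref{t3} with $a=0$. If some $\theta^\top X$ is bounded and $\epsilon$ is normal, Theorem \ref{t4} applies. So for normal errors, $\beta$ can be estimated locally uniformly at a rate faster than $r^{-1/2}$ if and only if no nonzero linear combination of the covariates is bounded.
\end{remark}

\section{Examples}

The first two examples include the covariate laws in the simulations of \citet{Ju2024}. We take $\ell=\log\log r$, and $d=p$ and $L=I_p$ unless stated otherwise.

\begin{example}[Normal covariates]
For centered normal $X$ and normal $U$, Theorem \ref{t5}(ii) lowers the squared error from order $1/r$ to the optimal order $1/\{r\log(n/r)\}$. This holds whenever $r\to\infty$ and $r=o(n)$.
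\end{example}

\begin{example}[Multivariate $t$ covariates]
Let $X\sim t_\nu(0,\Sigma)$ with $\nu>2$ and $\Sigma$ positive definite, and let $U$ satisfy Assumption \ref{a2}. Lemma \ref{tail} applies with $t_n\asymp(n/r)^{1/\nu}$. Hence Assumption \ref{a3} holds if $r\le n/(\log n)^{\nu+\eta}$ for some $\eta>0$, and then
\[
\|\tilde\beta-\beta\|^2=O_P\{r^{-1}(r/n)^{2/\nu}\}.
\]
This is the exact order of $A_n$, because $1/A_n\le rt_n^2+\sum_i\|X_i\|^21(\|X_i\|>t_n)=O_P(rt_n^2)$. Since $\max_i\|T_i\|^2=O_P(n^{2/\nu})$, the largest leverage is $O_P(r^{2/\nu-1})$, and the normal limit in Theorem \ref{t1} holds. For $\nu=3$ and $r=\sqrt n$ the squared error is of order $n^{-5/6}$, whereas $1/r=n^{-1/2}$. In this range the uncorrected selection bias of Example \ref{ex1} would dominate the standard error. With an added intercept and $L=J$, the slopes have the same rate.
\end{example}

\begin{example}[Covariates with all moments]
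Suppose that $P(|\theta^\top X|\ge x)\ge\exp(-Cx^{\gamma})$ for all unit $\theta$ and all $x\ge x_0$, where $0<\gamma<1/2$. For $r\le n^{1-\eta}$ we may take $t_n\asymp(\log n)^{1/\gamma}$. Under Assumptions \ref{a1} and \ref{a2}, Theorem \ref{t2} gives $\|\tilde\beta-\beta\|^2=O_P\{r^{-1}(\log n)^{-2/\gamma}\}$.
\end{example}

\section{Conclusion and discussion}

Measurement errors need not confine subsampling to the rate $r^{-1/2}$. For long-tailed covariates their whole first-order cost is the change from $\sigma^2$ to $\sigma_\delta^2$, even when their law and covariance are unknown. For normal errors with known covariance, a faster rate is available for all covariates that are unbounded in every direction.

The results are asymptotic with $p$ fixed, and we have not studied the finite-sample choice of $\ell$. They concern the number of responses read, and do not improve on an analysis of all $n$ responses. Open questions include the logarithmic gap in Remark \ref{sharp} and measurement errors with only finitely many moments.

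\appendix
\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$, and deterministic bounds are for large $n$. We begin with three lemmas on subsets. The first is the row deletion argument of \citet{Avron2013}.

\begin{lemma}\label{delete}
For $p\le k\le k'$, $\ \Phi_L(x,k')\le\Phi_L(x,k)\le\dfrac{k'-p+1}{k-p+1}\,\Phi_L(x,k')$.
\end{lemma}

\begin{proof}
Let $|S|=j>p$, with $M=M_x(S)$ invertible and $\Phi=\tr(LM^{-1}L^\top)$. Put $u_i=\|LM^{-1}x_i\|^2$ and $w_i=1-x_i^\top M^{-1}x_i\ge0$. Then $\sum_Su_i=\Phi$ and $\sum_Sw_i=j-p$. So some $i$ has $w_i>0$ and $u_i/w_i\le\Phi/(j-p)$. By the Sherman--Morrison formula, deleting this row increases $\Phi$ by $u_i/w_i$, that is, by a factor of at most $(j-p+1)/(j-p)$. These factors telescope.
\end{proof}

For an array $v$, write $\Delta(v)=\max_{|S|\le2r}\sum_{i\in S}\|v_i\|^2$.

\begin{lemma}\label{order}
Let $w=w_n>0$. If $Ee^{\|v_i\|/w}\le C$ for all $i$, then $\Delta(v)=O_P\{rw^2\log^2(n/r)\}$. If $Ee^{\|v_i\|^2/w^2}\le C$ for all $i$, then $\Delta(v)=O_P\{rw^2\log(n/r)\}$.
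\end{lemma}

\begin{proof}
Let $x_0=\log(n/r)$. For $x\ge0$ we have $x^2\le2x_0^2+4e^{x-x_0}$ and $x\le x_0+e^{x-x_0}$. Apply these to $x_i=\|v_i\|/w$ and $x_i=\|v_i\|^2/w^2$ respectively, and use $E\sum_{i\le n}e^{x_i-x_0}\le Cr$.
\end{proof}

For positive definite $M$ and any $\theta$,
\begin{equation}\label{cs}
\|J\theta\|^2\le\tr(JM^{-1}J^\top)\,\theta^\top M\theta .
\end{equation}
Let $x_i'=x_i+J^\top v_i$ and $\kappa^2=\tr\{JM_x(S)^{-1}J^\top\}\sum_{i\in S}\|v_i\|^2$. If $\kappa<1$, then \eqref{cs} and the triangle inequality in $\mathbb R^{S}$ give
\begin{equation}\label{pert}
(1-\kappa)^2M_x(S)\preceq M_{x'}(S)\preceq(1+\kappa)^2M_x(S).
\end{equation}

\begin{lemma}\label{stable}
Let $x_i'=X_i+J^\top v_i$, where $\Delta(v)=O_P(D_n)$ for positive numbers $D_n$ with $\ell D_nB_n\xrightarrow{P}0$. Then $D_n\Phi_J(x',r_0)\xrightarrow{P}0$, and $\Phi_L(x',k)/A_n\xrightarrow{P}1$ whenever $k/r\to1$.
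\end{lemma}

\begin{proof}
Let $S^\circ$ attain $\Phi_J(X,r_0)$, which is at most $2\ell B_n$ by Lemma \ref{delete}. For all $S\supset S^\circ$ with $|S|\le2r$, \eqref{pert} holds with $\kappa^2\le2\ell B_n\Delta(v)=o_P(1)$. Taking $S=S^\circ$ proves the first claim. Adjoining $S^\circ$ to an optimal set for either array gives
\[
\{1-o_P(1)\}\Phi_L(X,k+r_0)\le\Phi_L(x',k)\le\{1+o_P(1)\}\Phi_L(X,k-r_0).
\]
Since $r_0=o(r)$, both sides are $\{1+o_P(1)\}A_n$ by Lemma \ref{delete}.
\end{proof}

\subsection*{Proof of Lemma \ref{tail}}

Let $N=\lceil4pn/r\rceil$, and form $m=\lfloor n/N\rfloor\sim r/(4p)$ disjoint blocks of $N$ rows. A block has rank $p$ with probability tending to one. In such a block choose $p$ rows with the largest absolute determinant, and let $\theta_1,\ldots,\theta_p$ be their dual basis. Their information matrix $M_0$ satisfies $M_0^{-1}=\sum_j\theta_j\theta_j^\top$.

Add an independent row $X$ to the block. If $|\theta_j^\top X|>1$ for some $j$, then exchanging $X$ for the $j$th chosen row increases the absolute determinant. In that case $X$ belongs to every maximizing $p$-subset of the $N+1$ rows. At most $p$ rows have this property, so by exchangeability the event has probability at most $p/(N+1)$. On the other hand, its conditional probability given the block is at least $r/n$ when $\max_j\|J\theta_j\|>1/t_n$. Therefore the block has rank $p$ and $\max_j\|J\theta_j\|>1/t_n$ with probability at most $1/4$.

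It follows that, with probability tending to one, at least $m/2$ blocks have $\tr(JM_0^{-1}J^\top)\le p/t_n^2$. For each of them $M_0\succeq t_n^2J^\top J/p$ by \eqref{cs}. Together they supply at most $r$ rows, with an invertible information matrix $M\succeq mt_n^2J^\top J/(2p)$. Hence $B_n\le2pd/(mt_n^2)$. \qed

\subsection*{Proof of Theorem \ref{t1}}

The density $\phi$ satisfies
\begin{equation}\label{phi}
e^{-\|u\|_1/s}\le\frac{\phi(z-u)}{\phi(z)}\le e^{\|u\|_1/s},\qquad
|\partial^\alpha\phi(z)|\le6^d\,\alpha!\,s^{-|\alpha|}\phi(z).
\end{equation}
The first bound holds because $|\tanh|\le1$. For the second, $|\cosh(x+\ii y)|\ge\cosh x\,|\cos y|$. Thus $|\cosh(x+\zeta)|\ge e^{-1}\cos(1)\cosh x\ge\cosh(x)/6$ for real $x$ and complex $|\zeta|\le1$. Cauchy's estimate in each coordinate gives the bound.

Choose $\rho>0$ so small that $Ee^{3\rho\|U\|_1}<\infty$ and $|Ee^{\theta^\top U}|\ge1/2$ for all complex $\theta$ with $\max_j|\theta_j|\le\rho$. On this polydisc the function
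\[
c(\theta)=\frac{E(\delta e^{\theta^\top U})}{Ee^{\theta^\top U}}=\sum_\alpha c_\alpha\theta^\alpha
\]
is bounded and analytic. Its coefficients are real, $c_0=0$ and $|c_\alpha|\le C\rho^{-|\alpha|}$. Let $Q_*\in\mathcal Q$ be its Taylor polynomial of degree $K$, and put $\psi=\psi_{Q_*}$.

\begin{lemma}\label{center}
Let $V=U+Z$ and $e=\delta-\psi(Z)$. Then $\sup_v|E(e\mid V=v)|\le1/r$, and $\mathrm{Var}(e\mid V=v)\to\sigma_\delta^2$ uniformly in $v$. Moreover $e^2$ is uniformly integrable under these conditional laws, over all $v$ and all large $n$.
\end{lemma}

\begin{proof}
By Bayes' formula,
\begin{equation}\label{bayes}
E(e\mid V=v)\,E\phi(v-U)=E\{\delta\phi(v-U)\}-\sum_{|\alpha|\le K}c_\alpha E\{(-\partial)^\alpha\phi(v-U)\}.
\end{equation}
Expand $\phi(v-U)$ in powers of $U$ to degree $K$, and expand $(-\partial)^\alpha\phi(v-U)$ to degree $K-|\alpha|$. For $|\gamma|\le K$, the coefficient of $(-\partial)^\gamma\phi(v)$ on the right of \eqref{bayes} is
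\[
\frac{E(\delta U^\gamma)}{\gamma!}-\sum_{\alpha\le\gamma}c_\alpha\frac{EU^{\gamma-\alpha}}{(\gamma-\alpha)!}.
\]
This vanishes because $E(\delta e^{\theta^\top U})=c(\theta)Ee^{\theta^\top U}$. So only the remainders are left.

Put $k=K+1-|\alpha|$. By \eqref{phi}, the remainder for $(-\partial)^\alpha\phi$ is at most
\[
6^d(K+1)!\,s^{-K-1}\phi(v)e^{\|U\|_1/s}\frac{\|U\|_1^k}{k!}
\le6^d(K+1)!\,s^{-K-1}\rho^{-k}\phi(v)e^{2\rho\|U\|_1}
\]
in absolute value. There are at most $(K+1)^d$ indices $\alpha$, and $E\{(1+\delta^2)e^{2\rho\|U\|_1}\}<\infty$. Also $E\phi(v-U)\ge\phi(v)Ee^{-\|U\|_1/s}\ge\phi(v)/2$. Since $s=\ell K$ and $\ell\to\infty$,
\[
|E(e\mid V=v)|\le C(K+1)^d\frac{(K+1)!}{(\rho s)^{K+1}}
\le C(K+1)^d\Big(\frac2{\rho\ell}\Big)^{K+1}\le e^{-K}\le\frac1r .
\]

Next, $\alpha!\le K^{|\alpha|}$ for $|\alpha|\le K$, and at most $d^k$ indices have $|\alpha|=k$. So \eqref{phi} gives
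\[
\sup_z|\psi(z)|\le C\sum_{k\ge1}\{d/(\rho\ell)\}^k\to0 .
\]
Finally, the law of $(\epsilon,U)$ given $V=v$ has density $\phi(v-u)/E\phi(v-U)$ with respect to its unconditional law. This density lies between $e^{-\|u\|_1/s}/Ee^{\|U\|_1/s}$ and $e^{\|u\|_1/s}/Ee^{-\|U\|_1/s}$. Both bounds are free of $v$, tend to one, and are at most $2e^{\rho\|u\|_1}$. Dominated convergence proves the other two claims.
\end{proof}

\begin{lemma}\label{pilot}
There is a random variable $\Xi_n=O_P(1)$ such that, with probability tending to one,
\[
\sup_z|\psi_{Q_b}(z)-\psi(z)|\le\Xi_n\,\ell^{-3/4}\big(r_0^{-1/2}+\|b-\beta\|\big)\quad\text{for all }b\in\mathbb R^p .
\]
\end{lemma}

\begin{proof}
Suprema over $\omega$ are taken over $[-h,h]^d$. Since $X$ is independent of $(\delta,U)$,
\[
E(\delta e^{\ii\omega^\top JW})=c(\ii\omega)\,Ee^{\ii\omega^\top JW},
\]
and the last expectation tends to one uniformly. The functions $\delta e^{\ii\omega^\top JW}$ and $e^{\ii\omega^\top JW}$ are Lipschitz in $\omega\in[-1,1]^d$, with the square integrable constant $(1+|\delta|)\|W\|$. They therefore form Donsker classes \citep[Example 19.7]{Vaart1998}. Thus the denominator in \eqref{fit}, divided by $r_0$, tends to one uniformly in probability, and $\sup_\omega|\hat c_\beta(\omega)-c(\ii\omega)|=O_P(r_0^{-1/2})$.

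With probability tending to one, $\sup_\omega|\hat c_b-\hat c_\beta|\le2\|b-\beta\|r_0^{-1}\sum_R\|W_j\|$ for all $b$. Also
\[
\sup_\omega|c(\ii\omega)-Q_*(\ii\omega)|\le C\sum_{k>K}(dh/\rho)^k\le1/r .
\]
By the definition of $Q_b$,
\[
\eta_b:=\sup_\omega|(Q_b-Q_*)(\ii\omega)|\le2\sup_\omega|Q_*(\ii\omega)-\hat c_b(\omega)|
\le O_P(1)\big(r_0^{-1/2}+\|b-\beta\|\big),
\]
where the $O_P(1)$ factor does not depend on $b$.

We now use Bernstein's growth inequality. A complex polynomial of degree at most $K$ that is bounded by one on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^K$. This is at most $(|\zeta|+\sqrt{|\zeta|^2+1})^K\le e^{K|\zeta|}$. Applied in one variable at a time, it gives
\[
|(Q_b-Q_*)(\theta)|\le\eta_b\,e^{K\|\theta\|_1/h},\qquad\theta\in\mathbb C^d .
\]
Apply Cauchy's estimate with radii $\alpha_jh/K$, setting $\theta_j=0$ when $\alpha_j=0$. The coefficient of $\theta^\alpha$ in $Q_b-Q_*$ is then at most $\eta_b(eK/h)^{|\alpha|}/\alpha!$ in absolute value. The constant coefficient is zero, and $K/(hs)=\ell^{-3/4}$. By \eqref{phi},
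\[
\sup_z|\psi_{Q_b}(z)-\psi(z)|\le6^d\eta_b\sum_{k\ge1}(de\,\ell^{-3/4})^k\le C\ell^{-3/4}\eta_b .\qedhere
\]
\end{proof}

We now prove the theorem. By \eqref{wide} we may work on the event that $M$ is invertible. Put $g_i=M^{-1/2}T_i$. Then $\sum_Sg_ig_i^\top=I_p$, so
\begin{equation}\label{proj}
\Big\|\sum_Sg_ix_i\Big\|^2\le\sum_Sx_i^2\quad\text{for all real }x_i .
\end{equation}
By Lemma \ref{order} with $w=2s$ and by \eqref{wide}, $\kappa^2=\tr(JM^{-1}J^\top)\sum_S\|Z_i\|^2=o_P(1)$. The matrix
\[
\Gamma=M^{-1/2}\Big(\sum_ST_iW_i^\top\Big)M^{-1/2}=I_p-\sum_Sg_iZ_i^\top JM^{-1/2}
\]
satisfies $\|\Gamma-I_p\|\le\kappa$. By \eqref{pert}, $M\succeq(1+\kappa)^{-2}M_W(R)$. The law of large numbers then gives $\|M^{-1/2}\|=O_P(r_0^{-1/2})$.

Let $e_i=\delta_i-\psi(Z_i)$ and
\[
\xi_n=\sum_Sg_i\{e_i-E(e_i\mid\cG)\}.
\]
The set $S$ and the vectors $g_i$ are $\cG$-measurable. Given $\cG$, the $e_i$ are independent and have the conditional laws of Lemma \ref{center}. So $\xi_n$ has the stated conditional mean and covariance. In particular $\xi_n=O_P(1)$.

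For every $b$ we have $\Gamma M^{1/2}\{F(b)-\beta\}=\sum_Sg_i\{\delta_i-\psi_{Q_b}(Z_i)\}$. Combine \eqref{proj}, Lemmas \ref{center} and \ref{pilot}, and $r/r_0\le\ell$. With probability tending to one, simultaneously for all $b$,
\begin{equation}\label{iter}
\big\|\Gamma M^{1/2}\{F(b)-\beta\}-\xi_n\big\|\le r^{-1/2}+\Xi_n\ell^{-1/4}\big(1+\sqrt{r_0}\,\|b-\beta\|\big).
\end{equation}
Lemma \ref{pilot} is uniform in $z$ and $b$, so this step needs no independence between the pilot and the selected rows.

Let $x_k=\sqrt{r_0}\,\|\beta^{(k)}-\beta\|$. By \eqref{iter}, $x_{k+1}\le Y_n+Y_n'x_k$, where $Y_n=O_P(1)$ and $Y_n'=o_P(1)$ do not depend on $k$. On the event $Y_n'\le e^{-1}$,
\[
x_K\le2Y_n+e^{-K}\sqrt{r_0}\,\|\beta\|=O_P(1).
\]
One more application of \eqref{iter}, with $b=\beta^{(K)}$, gives $M^{1/2}(\tilde\beta-\beta)=\xi_n+o_P(1)$.

If $\max_S\|g_i\|\xrightarrow{P}0$, the uniform integrability in Lemma \ref{center} gives the Lindeberg condition conditionally on $\cG$. Hence $\xi_n\xrightarrow{d}N_p(0,\sigma_\delta^2I_p)$. Finally $\tilde\beta$ is consistent, so $\hat\sigma^2\xrightarrow{P}\sigma_\delta^2$ by the law of large numbers. \qed

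\subsection*{Proof of Theorem \ref{t2}}

We have $T_i=X_i+J^\top V_i$ with $V_i=U_i+Z_i$ and $Ee^{\|V_i\|/(2s)}\le C$. By Lemma \ref{order}, $\Delta(V)=O_P(D_n)$ with $D_n=rs^2\log^2(n/r)$. Assumption \ref{a3} gives $\ell D_nB_n\xrightarrow{P}0$, so Lemma \ref{stable} applies to $T$. By construction,
\[
\tr(JM^{-1}J^\top)\le\Phi_J(T,r_0),\qquad
\Phi_L(T,r)\le\tr(LM^{-1}L^\top)\le\Phi_L(T,r-2r_0).
\]
This proves \eqref{wide} and the convergence of the ratio.

By Theorem \ref{t1}, $A_n^{-1/2}L(\tilde\beta-\beta)=\zeta_n+o_P(1)$, where $\zeta_n=A_n^{-1/2}LM^{-1/2}\xi_n$. Since $A_n$ is $\cG$-measurable, $E(\|\zeta_n\|^2\mid\cG)\xrightarrow{P}\sigma_\delta^2$. By Jensen's inequality and bounded convergence,
\[
E\min(\|\zeta_n\|^2,\Lambda)\le E\min\{E(\|\zeta_n\|^2\mid\cG),\Lambda\}\to\min(\sigma_\delta^2,\Lambda).
\]
The loss is bounded and uniformly continuous, so \eqref{risk} follows.

In the families $\{P_b\}$ of Theorem \ref{t3}, the selection does not depend on $b$. Moreover $\delta$ is a linear combination, with bounded coefficients, of $U$ and a standard normal variable. All bounds in Lemmas \ref{center} and \ref{pilot}, and hence the risk bound, are therefore uniform in $b$. \qed

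\subsection*{Proof of Theorem \ref{t3}}

Reveal the $X_i^\circ$ to the procedure, which can only reduce the minimax risk. Given all $(X_i^\circ,W_i)$, the responses are independent under $P_b$, with
\begin{equation}\label{gauss}
y_i\sim N(\mu_i^\top b,\sigma_a^2),\qquad
\mu_i=X_i^\circ+a^2J^\top(a^2I_d+\Sigma_{uu})^{-1}(aN_i+U_i).
\end{equation}
Let $A_n^\circ=\Phi_L(X^\circ,r)$. We claim that
\begin{equation}\label{equiv}
A_n/A_n^\circ\xrightarrow{P}1,\qquad\Phi_L(\mu,r+r_0)/A_n^\circ\xrightarrow{P}1 .
\end{equation}
For $a=0$ this is Lemma \ref{delete}. For $a>0$, apply Lemmas \ref{order} and \ref{stable} to $X^\circ$ with $D_n=r\log(n/r)$. The case $L=J$ shows that $X$ inherits Assumption \ref{a3}, and it clearly inherits Assumption \ref{a1}. Since the loss is bounded, we may replace $A_n$ by $A_n^\circ$ at a cost $o(1)$, uniformly over procedures and over $b$.

Extend \eqref{gauss} to all $b\in\mathbb R^p$, and give $b$ the prior $N_p(\beta,r_0^{-1/2}I_p)$. The prior mass outside $\|b-\beta\|\le\eta$ tends to zero, so it suffices to bound the Bayes risk. Given the past, the selection probabilities do not involve $b$. Hence, if $S$ is the set of requested rows, the posterior is normal with covariance
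\[
\Sigma_S=\{\sigma_a^{-2}M_\mu(S)+r_0^{1/2}I_p\}^{-1}.
\]
The matrix $M_\mu(R)/r_0$ converges in probability to a positive definite limit. Thus $\sigma_a^2r_0^{1/2}I_p\preceq o_P(1)M_\mu(R)$, and
\[
\Sigma_S^{-1}\preceq\{1+o_P(1)\}\,\sigma_a^{-2}M_\mu(S\cup R).
\]
By \eqref{equiv}, $\tr(L\Sigma_SL^\top)/A_n^\circ\ge\sigma_a^2-o_P(1)$. The $o_P(1)$ term does not depend on the procedure.

By Anderson's lemma \citep[Lemma 8.5]{Vaart1998}, the posterior mean minimizes the posterior risk. That risk is $E\min(Y,\Lambda)$, where $Y=\sum_j\lambda_j\chi^2_{1,j}$ is a combination of independent chi-squared variables with $\lambda_j\ge0$ and $\sum_j\lambda_j=\tr(L\Sigma_SL^\top)/A_n^\circ$. Decrease the $\lambda_j$, if necessary, until their sum is $v=\min(\sum_j\lambda_j,\sigma_a^2)$. Then
\[
E\min(Y,\Lambda)\ge EY-EY^2/\Lambda\ge v-3\sigma_a^4/\Lambda .
\]
Since $v$ is bounded and tends to $\sigma_a^2$ in probability, uniformly over procedures, the theorem follows. \qed

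\subsection*{Proof of Theorem \ref{t4}}

Given $W_1,\ldots,W_n$, the responses are independent. The law of $y_i$ is a mixture of $N(x^\top b,\sigma^2)$ over the law of $X_i$ given $W_i$. By convexity, the Kullback--Leibler divergence between the two mixtures is at most $C/(2\sigma^2r)$. By the chain rule, the divergence $D$ between the two laws of everything the procedure sees is at most $C/(2\sigma^2)$.

The Bretagnolle--Huber inequality states that the two error probabilities of any test sum to at least $e^{-D}/2$. Apply it to the test that chooses the coefficient closer to $\hat b$. \qed

\subsection*{Proof of Theorem \ref{t5}}

Write $M=M_T(S)$ and $e_i=y_i-W_i'^\top\beta$. By \eqref{split}, the $e_i$ are i.i.d., centered and independent of all $(X_i,T_i)$. Their variance is $\sigma_\delta^2+\tau^{-2}(J\beta)^\top\Sigma_{uu}J\beta$.

(i) Apply Lemmas \ref{order} and \ref{stable} with $D_n=r\ell^2\log(n/r)$. They give $D_n\tr(JM^{-1}J^\top)\xrightarrow{P}0$ and $\tr(LM^{-1}L^\top)/A_n\xrightarrow{P}1$. Since $T_i-W_i'=(\tau+\tau^{-1})J^\top Z_i$, the argument used for $\Gamma$ gives $M^{-1/2}(\sum_ST_iW_i'^\top)M^{-1/2}=I_p+o_P(1)$. Hence
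\[
M^{1/2}(\check\beta-\beta)=M^{-1/2}\sum_ST_ie_i+o_P(1).
\]
The leading term has conditional covariance $\{\sigma_\delta^2+o(1)\}I_p$. The proof ends as for Theorem \ref{t2}.

(ii) The vector $T_i$ is nondegenerate normal. Apply Lemma \ref{tail} to it, with $I_p$ in place of $J$ and $t_n^2\asymp\log(n/r)$. Together with Lemma \ref{delete}, this gives $\tr M^{-1}=O_P[1/\{r\log(n/r)\}]$. By joint normality, $W_i'=\Pi T_i+\zeta_i$, where $\Pi=\mathrm{Cov}(X)\mathrm{Cov}(T)^{-1}$ is invertible and $\zeta_i$ is centered and independent of $T_i$. Conditional second moments show that $M^{-1}\sum_ST_i\zeta_i^\top$ and $M^{-1}\sum_ST_ie_i$ are both $O_P\{(\tr M^{-1})^{1/2}\}$. The first claim follows from
\[
\check\beta-\beta=\Big(\Pi^\top+M^{-1}\sum_ST_i\zeta_i^\top\Big)^{-1}M^{-1}\sum_ST_ie_i .
\]
The second follows from $1/A_n\le\Delta(X)$ and Lemma \ref{order}.

(iii) Let $\pi_j=P(T\in H_j)$. When $\pi_j>0$, let $\mu_j=E(X\mid T\in H_j)$, which equals $E(W'\mid T\in H_j)$ by \eqref{split}. We first show that $\sup_j|\theta^\top\mu_j|=\infty$ for every unit vector $\theta$.

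After a change of sign, $Y=\theta^\top X$ is unbounded above. Also $\theta^\top T=Y+N$, where $N$ is an independent centered normal variable. If $N$ is nondegenerate, then for every fixed $x$,
\[
E\{(x-Y)_+\mid Y+N>t\}\le\frac{E(x-Y)_+\;P(N>t-x)}{P(Y>x+1)\,P(N>t-x-1)}\to0\qquad(t\to\infty).
\]
If $N=0$, the left side is zero for $t\ge x$. In both cases $E(Y\mid\theta^\top T>t)\to\infty$. When $t$ is not an atom of $\theta^\top T$, dominated convergence allows us to approximate this half-space by rational ones. This proves the assertion.

Fix $\Lambda>0$. By compactness of the unit sphere, there is a finite set $\mathcal J$ such that $\max_{j\in\mathcal J}|\theta^\top\mu_j|>p\Lambda$ for all unit $\theta$. Choose $p$ of these vectors with the largest absolute determinant. By Cramer's rule, each $\mu_j$ with $j\in\mathcal J$ is a combination of them with coefficients in $[-1,1]$. So the matrix of the chosen vectors has smallest singular value at least $\Lambda$.

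By Chebyshev's inequality and $k^6\le n$,
\[
\max_{j\le k}\big(|\hat\pi_j-\pi_j|+\|\hat\pi_j\hat\mu_j-\pi_j\mu_j\|\big)=O_P(\sqrt{k/n})=o_P(k^{-2}),
\]
where a product with zero probability or frequency is read as zero. With probability tending to one, every index with $\hat\pi_j\ge1/k$ therefore has $\pi_j\ge1/(2k)$ and $\|\mu_j\|\le2kE\|X\|$. Consequently $\hat\mu_j-\mu_j=o_P(1)$ uniformly over those indices. The $p$ fixed indices found above are among them with probability tending to one. Since $\Lambda$ is arbitrary, the smallest singular value of $(\mu_{j_1},\ldots,\mu_{j_p})$ tends to infinity in probability.

Now condition on part $0$. Since $n/k\gg r$, each other part contains enough eligible rows with probability tending to one. The rows taken from part $g$ can thus be coupled with i.i.d.\ draws conditioned on $T\in H_{j_g}$. As $E(\|W'\|^2\mid T\in H_{j_g})\le2kE\|W'\|^2$,
\[
\overline W_g'-\mu_{j_g}=O_P(\sqrt{k/r})=o_P(1).
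\]
So the matrix with rows $\overline W_g'^\top$ has an inverse of norm $o_P(1)$. The group means of the $e_i$ are $O_P(r^{-1/2})$, uniformly over bounded sets of $\beta$. Hence $\bar\beta-\beta=o_P(r^{-1/2})$. \qed

\end{document}
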